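# $k$-Submodular Interdiction Problems with Unreliable Attacks: The Exact Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Stackelberg games in which an attacker blocks items and a defender then maximizes a monotone $k$-submodular function over the remaining ones. Known algorithms for these games are exact and have no polynomial bound on their running time. We determine how well the attacker can do efficiently when $k$ is fixed, at most one type is blocked per site, and attacks fail independently with probability at least $\delta$. Given an oracle for the defender's problem, the best approximation ratio is exactly
$$\alpha=\tfrac12\left(1+\tfrac1{\sqrt\delta}\right).$$
Ratio $\alpha+\epsilon$ is attained in polynomial time without exceeding any budget, while ratio $\alpha-\epsilon$ requires exponentially many oracle calls. The same threshold holds for general interdiction games with a downward-closed defender, where improving on it is $\Sigma_2^p$-hard. If attack success is the only uncertainty, value queries alone give ratio $\alpha+O(k)$ for the $k$-submodular game. Under distributional ambiguity, the threshold remains $\alpha$ for a robust attacker who randomizes. It rises to the trivial ratio $1/\delta$ for a robust or risk-receptive attacker who commits to a single attack.

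# 1 Introduction

Submodular and $k$-submodular functions describe the value of a set of features or sensors. In an interdiction problem, an attacker with a limited budget removes some options, and a defender selects the best feasible set among the others. An optimal attack shows where the defender's system is most vulnerable.

Park and Bansal [1] introduced the $k$-submodular interdiction problem ($k$-SIP) with uncertain data and uncertain attack success. They considered risk-neutral, distributionally robust (DRO) and distributionally risk-receptive (DRR) attackers, and gave finitely convergent cutting-plane algorithms for all three. In their experiments every attack succeeds with probability $0.75$, and instances with 100 sites can take hours. This raises the question of what can be guaranteed after solving only polynomially many defender problems.

For attacks that always succeed, very little can be guaranteed. Even if the defender has no budget, the attacker must minimize a submodular function subject to a cardinality lower bound. Polynomially many queries cannot approximate that problem within $o(\sqrt{n/\ln n})$ [3]. If every attack fails with probability at least $\delta$, then any attack, including the empty one, is within a factor $1/\delta$ of optimal. We show that independent failures permit a quadratic improvement of this trivial bound, and we find the exact limit. For success probability $0.75$, the trivial ratio is $4$ and the threshold is $3/2$.

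## 1.1 Contributions and Organization of the Paper

The table lists the best achievable ratios, up to an arbitrarily small $\epsilon$, for fixed $k$ and $\delta$. To our knowledge, no ratio below $1/\delta$ that is independent of the instance size was previously known for these problems.

| Attacker | Access to the defender | Best ratio | Results |
|---|---|---|---|
| Risk-neutral | exact oracle | $\alpha$ | Theorems 2, 5 |
| Risk-neutral | value queries | in $[\alpha,3\alpha]$ | Theorems 2, 5 |
| Risk-neutral, one data scenario | value queries | in $[\alpha,\alpha+k+6]$, and in $[\alpha,\alpha+1]$ if $k=1$ | Theorems 3, 5 |
| DRO, randomized attack | exact oracle | $\alpha$ | Corollary 4, Theorem 5 |
| DRO or DRR, single attack | either | $1/\delta$, unless P $=$ NP | Theorem 6 |

The main tool is a valid inequality generated at a *fractional* attack. A defender who sees an available item cannot tell whether it was left alone or attacked without success. We use this to couple the defender's response to a fractional attack with the outcome of every binary attack. The resulting cut loses a factor of at most $\alpha$ at the point that generated it.

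Section 2 reviews related work, and Section 3 gives the formulations. Section 4 presents the inequalities and algorithms, Section 5 the matching lower bounds, and Section 6 concluding remarks.

# 2 Literature Review

## 2.1 Submodular and $k$-Submodular Optimization

The greedy algorithm approximates the defender's problem within $1-1/\mathrm e$ for $k=1$ [4] and within $1/3$ for general $k$ [5]. Svitkina and Fleischer [3] proved the lower bound quoted above. Our hard instances use their pair of functions with different parameters. Mualem et al. [7] studied submodular min-max problems whose minimizing player is unconstrained.

Our analysis uses the fractional subadditivity (XOS property) of the defender's value function; see Feige [9]. It compares independent and correlated distributions in the direction opposite to the correlation gap of Agrawal et al. [8]. The algorithm uses online gradient descent [25]. El Halabi and Jegelka [10] earlier minimized non-submodular functions using approximate subgradients.

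## 2.2 Stackelberg Zero-Sum Games

Uncertain attack success goes back to the network model of Cormican et al. [11]. Fischetti et al. [12] derived cuts for games with a downward-closed defender, and Tanınmış and Sinnl [2] did so for submodular defenders. These methods, like those of [1], are exact.

The closest general approximation results may exceed the attacker's budget. They include the pseudoapproximations of Chestnut and Zenklusen [13] and the bicriteria algorithm of Chen et al. [14], which uses an oracle for a packing defender. The latter paper also respects the budget when the numbers of linear constraints are fixed. Wang and Wang [15] recently gave a 2-approximation for a vertex-coverage game in which the follower sees only the leader's mixed strategy. In our setting the defender sees the realized outcome, and its objective is arbitrary monotone $k$-submodular.

Solving interdiction problems exactly is often $\Sigma_2^p$-hard [16, 17]. Our gap versions use the list-decoding method of Dobzinski and Vondrák [19]. Umans [18] introduced the related use of dispersers for $\Sigma_2^p$-hardness of approximation.

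## 2.3 Distributional Ambiguity

Kang and Bansal [20] studied risk-receptive and risk-averse network interdiction, and Jiang and Xie [24] showed that optimistic models can be NP-hard. Sadana and Delage [21] studied the value of randomized attacks under ambiguity. Corollary 4 applies the reduction from robust to stochastic optimization of Chen et al. [22]. The DRO half of Theorem 6 adapts the reduction of Kasperski et al. [23] for min-max item selection.

# 3 $k$-Submodular Interdiction with Unreliable Attacks: Formulations and Oracles

Let $N=\{1,\dots,n\}$ be the set of sites, and let $E=\{1,\dots,k\}\times N$. A pair $e=(q,i)$ stands for type $q$ at site $i$. We identify a tuple $(S_1,\dots,S_k)$ of disjoint subsets of $N$ with a set $S\subseteq E$ that has at most one pair per site. The family of these sets is $\mathbb X(N,k)$. For $w\in\mathbb R^E$, write $w(Z)=\sum_{e\in Z}w_e$.

**Definition 1** (Monotone $k$-Submodular Function)**.** *A function $f$ on $\mathbb X(N,k)$ is monotone $k$-submodular if its marginal gains $\rho_e(S)=f(S\cup\{e\})-f(S)$ satisfy $\rho_e(S)\ge\rho_e(S')\ge0$ whenever $S\subseteq S'$ and $S'$ does not use the site of $e$.*

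This is equivalent to the usual definition [6]. We always assume $f(\emptyset)=0$.

## 3.1 Formulations

The attacker has integer budgets $A_q$ and chooses from
$$\mathcal X=\Big\{x\in\{0,1\}^E:\ \sum_{i}x_{q,i}\le A_q\ \ \forall q,\quad \sum_q x_{q,i}\le1\ \ \forall i\Big\}.$$
Let $\mathcal Y$ be the linear relaxation of $\mathcal X$. As in the experiments of [1], at most one type is blocked per site. Remark 1 treats larger limits.

There is a finite set $\Omega$ of data scenarios, each with a monotone $k$-submodular function $f^\omega$. When the pairs in $Z\subseteq E$ are available, the defender obtains
$$g^\omega(Z)=\max\{f^\omega(S):\ S\in\mathbb X(N,k),\ S\subseteq Z,\ |S_q|\le D_q\ \forall q\}.$$

Fix a rational $\delta\in(0,1)$. In scenario $\omega$, an attack at site $i$ fails with a given probability $\delta_i^\omega\ge\delta$, independently across sites. Park and Bansal describe attack outcomes by a finite list, which their experiments sample from such a distribution. We work with the distribution itself.

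For $y\ge0$ with $\sum_qy_{q,i}\le1$ for all $i$, define a random set $Z^\omega(y)\subseteq E$ as follows. Independently at each site $i$, remove at most one pair, choosing $(q,i)$ with probability $(1-\delta_i^\omega)y_{q,i}$. Put $G_\omega(y)=\mathbb E\,g^\omega(Z^\omega(y))$. For binary $y$, this is the defender's expected value after the attack. For fractional $y$, it is the expected value after rounding $y$ independently at each site.

Given a distribution $P=\{p_\omega\}$, or a polyhedral ambiguity set $\mathfrak P$, the risk-neutral, DRO and DRR problems minimize, respectively,
$$\Phi_N(x)=\sum_\omega p_\omega G_\omega(x),\qquad \Phi_A(x)=\max_{P\in\mathfrak P}\sum_\omega p_\omega G_\omega(x),\qquad \Phi_R(x)=\min_{P\in\mathfrak P}\sum_\omega p_\omega G_\omega(x)$$
over $x\in\mathcal X$. A randomized algorithm has ratio $r$ if it always returns a feasible attack and its expected objective value is at most $r$ times the optimum OPT.

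## 3.2 Defender Oracles

**Definition 2** ($\gamma$-Oracle)**.** *Let $\gamma\in(0,1]$. A $\gamma$-oracle maps $(\omega,Z)$ to a price vector $w\in\mathbb R_+^E$ that vanishes outside $Z$ and satisfies*
$$w(Z)\ge\gamma\, g^\omega(Z),\qquad w(Z')\le g^\omega(Z')\quad\text{for all }Z'\subseteq E.\tag{1}$$
*The oracle is exact if $\gamma=1$.*

Any $\gamma$-approximate defender solution $S$ gives such prices. Order $S$ arbitrarily, and let $w_e$ be the marginal gain of $e$ over its predecessors, as in the cuts of [1, 2]. Then $w(Z)=f^\omega(S)$, and diminishing returns give $w(Z')\le f^\omega(S\cap Z')\le g^\omega(Z')$. Applied to $S\mapsto f^\omega(S\cap Z)$, the greedy algorithms of [4, 5] implement a $\gamma$-oracle with value queries. Here $\gamma=1/3$ in general and $\gamma=1-1/\mathrm e$ if $k=1$.

Exact prices always exist, and they imply a thinning inequality. If a random set $Z'$ contains each element of a fixed set $Z$ with probability at least $a$, then
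$$\mathbb E\,g^\omega(Z')\ge\mathbb E\,w(Z')\ge a\,g^\omega(Z).\tag{2}$$
In particular,
$$\delta\, g^\omega(E)\le G_\omega(y)\le g^\omega(E).\tag{3}$$
Thus every attack has ratio $1/\delta$ in all three problems.

Theorems 1 and 2 and Corollary 4 use only the oracle and the existence of exact prices. They therefore apply to every XOS value function. This includes every defender that maximizes a nonnegative linear function over a downward-closed family, as in knapsack, matching and clique interdiction.

# 4 Solution Methodologies: Valid Inequalities and Approximation Algorithms

We state the results in Sections 4.1 and 4.2 and prove them in Section 4.3.

## 4.1 Valid Inequalities

**Theorem 1.** *Fix $\omega\in\Omega$ and $y\in\mathcal Y$. Let $W^\omega$ be the expected price vector returned by a $\gamma$-oracle on $Z^\omega(y)$. For $e=(q,i)$, let $t_e=1-(1-\delta_i^\omega)y_e$. The following inequality is valid for all $x\in\mathcal X$:*
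$$G_\omega(x)\ \ge\ \Lambda^\omega_y(x):=\sum_{e=(q,i)\in E}W_e^\omega\left(1-\Big(1-\frac{\delta_i^\omega}{t_e}\Big)x_e\right).\tag{4}$$
*At $x=y$, every factor multiplying $W_e^\omega$ in (4) is at least $1/\alpha$. Consequently,*
$$\Lambda_y^\omega(y)\ge W^\omega(E)/\alpha\ge\gamma\, G_\omega(y)/\alpha.$$

For $k=1$, an exact oracle and binary $y$, inequality (4) reduces to the risk-neutral cut of [1, Theorem 3]. Its use at fractional points removes the need for an integer master problem.

## 4.2 Approximation Algorithms

Let $M=\Phi_N(0)$. We assume $M>0$, since otherwise every attack is optimal. One oracle call per scenario with $Z=E$ gives a number $\hat M$ with $M\le\hat M\le M/\gamma$. For an accuracy $\eta\in(0,1/6]$, set
$$A_0=\lceil2\eta^{-2}\ln(k/\eta)\rceil,\qquad T=\lceil n/(\gamma\eta)^2\rceil .$$
Call type $q$ *small* if $A_q<A_0$. Let $K\le(n+1)^{kA_0}$ be the number of feasible attacks that use only small types.

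---

**Algorithm 1** Fractional Cutting Method for the Risk-Neutral $k$-SIP

1. For each $x^0\in\mathcal X$ that uses only small types, let $\mathcal Y(x^0)$ consist of the points of $\mathcal Y$ that agree with $x^0$ on those types. Set $y^1=x^0$, and for $\tau=1,\dots,T$ do the following.
   - For each $\omega$, average the oracle's prices over $\lceil(kn/\eta)^2\ln(2kn|\Omega|TK/\eta)\rceil$ samples of $Z^\omega(y^\tau)$, obtaining $\hat W^\omega$.
   - Let $\hat\Lambda_\tau$ be $\sum_\omega p_\omega\Lambda^\omega_{y^\tau}$ with $\hat W^\omega$ in place of $W^\omega$. Give $y^\tau$ the score $\sum_\omega p_\omega\hat W^\omega(E)$.
   - Let $y^{\tau+1}$ be the Euclidean projection of $y^\tau-(\gamma\eta/\hat M)\nabla\hat\Lambda_\tau$ onto $\mathcal Y(x^0)$.
2. Let $\hat y$ be a point with the smallest score over all runs.
3. Independently at each site $i$, choose at most one pair to attack, taking $(q,i)$ with probability $\hat y_{q,i}$. Cancel each chosen attack independently with probability $\eta$.
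4. Return the resulting attack if it is feasible, and return $0$ otherwise.

---

Each projection is a convex quadratic program. Keeping polynomially many bits changes the bounds below by an arbitrarily small amount, which we ignore.

**Theorem 2.** *For $\epsilon\in(0,1]$ and $\eta=\epsilon\gamma\delta^2/6$, Algorithm 1 has ratio $\alpha/\gamma+\epsilon$ for the risk-neutral $k$-SIP. Its running time and number of oracle calls are at most $K$ times a polynomial in the input size, $1/\epsilon$, $1/\delta$ and $1/\gamma$.*

The algorithm is polynomial for fixed $k,\epsilon,\delta,\gamma$. If all budgets are at least $A_0$, then $K=1$ and it is polynomial in all parameters.

The defender's problem is itself hard to approximate, so the factor $1/\gamma$ may appear unavoidable with value queries. With one data scenario, this loss can be made additive.

**Theorem 3.** *Fix $k,\delta,\epsilon$, and let $|\Omega|=1$. Put $\kappa=1$ if $k=1$, and $\kappa=k+6$ otherwise. The risk-neutral $k$-SIP has a polynomial-time algorithm with ratio $\alpha+\kappa+\epsilon$ that uses only value queries.*

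Next, suppose that a robust attacker commits to a distribution $\pi$ over $\mathcal X$, and the worst-case $P$ is chosen against $\pi$. The defender still observes the outcome of the realized attack. Define
$$\mathrm{OPT}_{\rm mix}=\min_\pi\max_{P\in\mathfrak P}\sum_\omega p_\omega\,\mathbb E_{x\sim\pi}G_\omega(x)\ \le\ \min_{x\in\mathcal X}\Phi_A(x).$$

**Corollary 4.** *Polynomially many runs of Algorithm 1 produce a random attack $\hat x\in\mathcal X$ with*
$$\max_{P\in\mathfrak P}\sum_\omega p_\omega\,\mathbb E\,G_\omega(\hat x)\le(\alpha/\gamma^2+\epsilon)\,\mathrm{OPT}_{\rm mix}.$$

## 4.3 Proofs of Theorems 1–3 and Corollary 4

**Proof of Theorem 1.** We omit the index $\omega$. Fix $x\in\mathcal X$ with support $X$. Draw $Z\sim Z(y)$, and let $w$ be its price vector. Note that $\Pr(e\in Z)=t_e\ge\delta_i$ for $e=(q,i)$.

Construct $Z'$ as follows. It contains every pair outside $X$. It contains $e=(q,i)\in X$ exactly when $e\in Z$ and an independent coin of bias $\delta_i/t_e$ shows heads. The pairs of $X$ lie at distinct sites, so they belong to $Z'$ independently, each with probability $\delta_i$. Hence $Z'$ has the distribution of $Z(x)$.

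By (1), $g(Z')\ge w(Z')$ for every outcome. Since $w$ vanishes outside $Z$ and is independent of the coins,
$$G(x)\ge\mathbb E\,w(Z')=\sum_{e\notin X}W_e+\sum_{e=(q,i)\in X}\frac{\delta_i}{t_e}W_e=\Lambda_y(x).$$

For the second claim, the factor equals $1$ if $\delta_i=1$. Otherwise $y_e=(1-t_e)/(1-\delta_i)$. Using $t_e+\delta_i/t_e\ge2\sqrt{\delta_i}$, we obtain
$$\Big(1-\frac{\delta_i}{t_e}\Big)y_e=\frac{1+\delta_i-t_e-\delta_i/t_e}{1-\delta_i}\le\frac{1-\sqrt{\delta_i}}{1+\sqrt{\delta_i}}\le\frac{1-\sqrt\delta}{1+\sqrt\delta}=1-\frac1\alpha .$$
Finally, $W(E)\ge\gamma G(y)$ by (1). $\square$

**Proof of Theorem 2.** *Sampling.* Every price in scenario $\omega$ lies in $[0,g^\omega(E)]$. By Hoeffding's inequality and a union bound, with probability at least $1-\eta$, all estimates satisfy $|\hat W^\omega_e-W^\omega_e|\le\eta g^\omega(E)/(kn)$. On this event, every iteration satisfies
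$$\sum_\omega p_\omega\|\hat W^\omega-W^\omega\|_1\le\eta M.\tag{5}$$
The complementary event adds at most $\eta M$ to the expected objective. We assume (5) from now on.

*Descent.* Let $x^*$ be optimal, and consider the run in which $x^*\in\mathcal Y(x^0)$. We have $\|y^1-x^*\|_2^2\le n$ and $\|\nabla\hat\Lambda_\tau\|_2\le\|\nabla\hat\Lambda_\tau\|_1\le\hat M$. Write $\lambda=\gamma\eta/\hat M$. Projection does not increase the distance to $x^*$, so
$$\|y^{\tau+1}-x^*\|_2^2\le\|y^\tau-x^*\|_2^2-2\lambda\big(\hat\Lambda_\tau(y^\tau)-\hat\Lambda_\tau(x^*)\big)+\lambda^2\hat M^2 .$$
Summing over $\tau$ shows that some iteration satisfies
$$\hat\Lambda_\tau(y^\tau)-\hat\Lambda_\tau(x^*)\le\frac{n}{2\lambda T}+\frac{\lambda\hat M^2}{2}\le\gamma\eta\hat M\le\eta M.\tag{6}$$
By (4) and (5), $\hat\Lambda_\tau(x^*)\le\mathrm{OPT}+\eta M$. By the bound on the factors in Theorem 1, the score of $y^\tau$ is at most $\alpha\hat\Lambda_\tau(y^\tau)\le\alpha(\mathrm{OPT}+2\eta M)$. By (1) and (5), the score of $\hat y$ is at least $\gamma\Phi_N(\hat y)-\eta M$. Therefore
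$$\Phi_N(\hat y)\le\frac\alpha\gamma(\mathrm{OPT}+3\eta M).$$

*Rounding.* Let $x'$ be the attack drawn in Step 3 before cancellation. Then $\mathbb E\,\Phi_N(x')=\Phi_N(\hat y)$. Given $x'$, cancellation raises each failure probability from $\delta_i^\omega$ to a value $\tilde\delta_i^\omega\le\delta_i^\omega(1+\eta/\delta)$. Keeping each available pair in the support of $x'$ with probability $\delta_i^\omega/\tilde\delta_i^\omega$ recovers the distribution $Z^\omega(x')$. By (2), cancellation thus increases the expected objective by a factor of at most $1+\eta/\delta$.

The budgets of small types are always respected. For any other type $q$, the number of attacks is a sum of independent Bernoulli variables with mean at most $(1-\eta)A_q$. By Bernstein's inequality, it exceeds $A_q$ with probability at most $\exp(-\eta^2A_q/2)\le\eta/k$. The returned attack $\hat x$ therefore satisfies
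$$\mathbb E[\Phi_N(\hat x)\mid\hat y]\le\Phi_N(\hat y)+\eta M/\delta+\eta M.\tag{7}$$

We have $\alpha\le1/\delta$, and $M\le\mathrm{OPT}/\delta$ by (3). The total additive error is at most
$$\eta M(3\alpha/\gamma+1/\delta+2)\le\frac{6\eta}{\gamma\delta^2}\,\mathrm{OPT}=\epsilon\,\mathrm{OPT}.$$
The running time follows from the description of the algorithm. $\square$

**Proof of Theorem 3.** We compute prices from a set that may greatly exceed the defender's budgets. With high probability, the part of that set which survives the optimal attack will still be feasible.

Let $\gamma=1/3$, and take small constants $\beta\in(0,1/2)$ and $\eta\le\beta\delta/5$. Call type $q$ *scarce* if $D_q<4\beta^{-2}\ln(k/(\beta\eta))$. We repeat Step 1 for every $v$ in a geometric grid of ratio $1/(1-\beta)$ covering $[\delta\hat M/3,8\hat M]$, and count these runs in $K$. One grid value is *correct*, meaning that
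$$(1-\beta)^3v\le\mathrm{OPT}\le(1-\beta)^2v .$$

*The modified iteration.* At the current point $y$, put $Y=\{e:y_e\le1/2\}$ if $k\ge2$, and $Y=\emptyset$ if $k=1$. In both cases, $E\setminus Y$ has at most one pair per site. Compute greedy prices $w'$ for $Y$.

If $w'(E)>2v$, use the cut $\hat\Lambda(x)=\sum_ew'_e(1-x_e)$ and give $y$ the score $\infty$. This cut satisfies $\hat\Lambda(y)>v$. It also satisfies $\hat\Lambda(x^*)\le\mathrm{OPT}$ by (1), because unattacked pairs are always available.

Otherwise $g(Y)\le6v$. In this case we add $\kappa v$ to the score and replace the oracle by the following procedure on input $Z$.

- Enumerate the subsets of $Z\setminus Y$ that use only scarce types and respect their budgets. There are polynomially many.
- Extend each subset by scanning the pairs of non-scarce types in $Z\setminus Y$. Add a pair of type $q$ whenever its marginal gain is at least $v/D_q$, regardless of the budget.
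- Let $S$ be the most valuable resulting set, and let $w$ be its vector of successive marginal gains. Scale $w$ down, if necessary, so that $w(E)=\min\{f(S),\hat M\}$.

Every price is at most $M$ and every gradient has norm at most $\hat M$. Hence (5) and (6) hold as before.

*Scores are upper bounds.* We claim that $g(Z)\le w(E)+\kappa v$. This is clear if $w(E)=\hat M$. Otherwise, let $O$ be optimal for $Z$, and let $S'$ be the extension of the scarce part of $O\setminus Y$. Each pair of type $q$ in $O\setminus(Y\cup S')$ was rejected, so its marginal gain over $S'$ is below $v/D_q$. Thus
$$f(O\setminus Y)\le f\big(S'\cup(O\setminus Y)\big)\le f(S')+kv\le w(E)+kv.$$
The claim follows from $f(O)\le f(O\setminus Y)+g(Y)$. By (5), every point $y$ therefore satisfies $\Phi_N(y)\le\text{score}(y)+\eta M$.

*The cuts are nearly valid at $x^*$.* Let $v$ be correct. For a non-scarce type $q$, call a sequence of distinct pairs of type $q$ *good* if each has marginal gain at least $v/D_q$ over its predecessors. Let $h_q(Z')$ be the maximum length of a good sequence in $Z'$.

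Subsequences of good sequences are good. Hence changing one site changes $h_q$ by at most one, and the event $h_q\ge b$ is certified by $b$ sites. For such a function of independent variables, Talagrand's inequality [26, Theorem 7.7.1] states that $\Pr(h_q\le b-z\sqrt b)\Pr(h_q\ge b)\le\exp(-z^2/4)$. For $Z'\sim Z(x^*)$, this gives
$$\Pr\big(h_q\le(1-\beta)D_q\big)\,\Pr(h_q\ge D_q)\le\exp(-\beta^2D_q/4)\le\beta\eta/k .$$
If $h_q(Z')>(1-\beta)D_q$, then $g(Z')\ge(1-\beta)v$. By Markov's inequality, this has probability at most $1-\beta$. The first factor is therefore at least $\beta$. It follows that, with probability at least $1-\eta$, we have $h_q(Z')<D_q$ for all non-scarce $q$.

On that event, $S\cap Z'$ is feasible for every set $S$ that the procedure can produce, because its pairs of each non-scarce type form a good sequence. Then $w(Z')\le f(S\cap Z')\le g(Z')$. Off that event, $w(Z')\le\hat M\le3M$. The coupling in the proof of Theorem 1 now gives $\Lambda_y(x^*)\le\mathrm{OPT}+3\eta M$.

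*Conclusion.* By (5) and (6), some iteration with the correct $v$ and $x^0$ has
$$\hat\Lambda_\tau(y^\tau)\le\mathrm{OPT}+5\eta M\le(1+\beta)\mathrm{OPT}\le v.$$
That iteration did not use the cut from $w'$, so its score is at most $(\alpha+\kappa)v$. Hence $\Phi_N(\hat y)\le(\alpha+\kappa)(1-\beta)^{-3}\mathrm{OPT}+\eta M$. Apply (7), add $\eta M$ for the failure of (5), and take $\beta$ small enough. $\square$

**Proof of Corollary 4.** Use the oracle to find $m_\omega\in[g^\omega(E),g^\omega(E)/\gamma]$. Let $U=\{(p_\omega m_\omega)_\omega:P\in\mathfrak P\}$. By (3), every $u\in U$ has $\|u\|_1\le\mathrm{OPT}_{\rm mix}/(\gamma\delta)$.

Run $J$ rounds of projected gradient ascent on $U$. In round $j$, choose $P^j\in\mathfrak P$ corresponding to the current point $u^j$, and obtain $x^j$ from Algorithm 1 for $P^j$. For each $\omega$, call the oracle on one sample of $Z^\omega(x^j)$. Set $b^j_\omega=w(E)/m_\omega\in[0,1]$, with $b_\omega^j=0$ if $m_\omega=0$, and use $b^j$ as the gradient. The calculation leading to (6), with the step size optimized, gives for all $u\in U$
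$$\frac1J\sum_j\langle u-u^j,b^j\rangle\le\frac{2\,\mathrm{OPT}_{\rm mix}}{\gamma\delta}\sqrt{|\Omega|/J}.$$

The risk-neutral optimum for $P^j$ is at most $\mathrm{OPT}_{\rm mix}$. Theorem 2 and (1) therefore give $\mathbb E\langle u^j,b^j\rangle\le(\alpha/\gamma+\epsilon)\mathrm{OPT}_{\rm mix}$. For any fixed $P\in\mathfrak P$ with corresponding point $u$, (1) gives $\mathbb E\langle u,b^j\rangle\ge\gamma\sum_\omega p_\omega\mathbb E\,G_\omega(x^j)$. Return $x^j$ for a uniformly random $j$. Taking $J=\lceil4|\Omega|/(\gamma\delta\epsilon)^2\rceil$ and rescaling $\epsilon$ completes the proof. $\square$

**Remark 1.** Suppose that up to $B_i\le B$ types may be blocked at site $i$, and that they fail together, as in [1]. Then ratio $\max\{1+\delta^{-1/2},B+1\}/\gamma+\epsilon$ is achievable.

Put $\beta=\min\{\sqrt\delta,1/(B+1)\}$, and let $H_i$ be the set of pairs at site $i$ with $y_e>1-\beta$. Then $|H_i|\le B_i$. Interpret $y$ as attacking all of $H_i$ with probability $1-\beta$, which spends no more budget in expectation than $y$ does. A nonempty $H_i$ stays available with probability $t_i\in[\delta_i,\delta_i+\beta]$; put $t_i=1$ if $H_i$ is empty. In the coupling, let the attack $x$ fail at site $i$ when $H_i$ is available and a coin of bias $\delta_i/t_i$ shows heads. This gives
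$$G(x)\ge\sum_i\frac{\delta_i}{t_i}W(H_i)+\sum_{e\notin\bigcup_iH_i}W_e(1-x_e).$$
At $x=y$, the right side is at least $\min\{\delta/(\delta+\beta),\beta\}\,W(E)$. The proof of Theorem 2 then applies, with $T$ multiplied by $B$ and with whole sites cancelled in Step 3.

# 5 Matching Lower Bounds

All instances in this section have $k=1$ and all failure probabilities equal to $\delta$. The results extend to larger $k$ by adding types of zero value.

## 5.1 Thresholds for Risk-Neutral, DRO and DRR Attackers

**Theorem 5.** *Fix $\delta\in(0,1)$ and $\epsilon>0$, and let $|\Omega|=1$.*

*(a) Every randomized algorithm with ratio $\alpha-\epsilon$ needs $2^{\Omega(n)}$ calls to a value oracle and an exact defender oracle. This holds even if $f$ is a matroid rank function and $D_1=n$.*

*(b) If these functions are given by circuits, no randomized polynomial-time algorithm has ratio $\alpha-\epsilon$ unless $\mathrm{NP}=\mathrm{RP}$.*

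*(c) Suppose instead that the defender maximizes $|S|$ over a downward-closed family, described by 0–1 linear constraints with auxiliary variables. Then approximating OPT within $\alpha-\epsilon$ is $\Sigma_2^p$-hard.*

In the setting of (c), an NP oracle implements an exact defender oracle. By Theorem 2, polynomially many calls to an integer programming solver give ratio $\alpha+\epsilon$. Ratio $\alpha-\epsilon$ by such a method would imply $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$ and collapse the polynomial hierarchy.

**Theorem 6.** *For every $\epsilon>0$, it is NP-hard to approximate the DRO $k$-SIP or the DRR $k$-SIP within $1/\delta-\epsilon$. This holds even if every $f^\omega$ is additive, $D_1=n$, and $\mathfrak P$ is defined by first-moment constraints.*

## 5.2 Proofs of Theorems 5 and 6

Put $s=\sqrt\delta$ and $\mu=s/(1+s)$, so that
$$\mu+\delta(1-\mu)=s,\qquad s\mu+\delta(1-\mu)=s/\alpha .\tag{8}$$
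Fix a small rational $\eta>0$. For integers $n\ge\eta^{-2}$ and $m\in[\mu n,(\mu+\eta)n]$, set $A_1=n-m$, $D_1=n$, $r=\lfloor sn\rfloor$ and $b=\lceil rm/n+\eta n\rceil$. Following [3], for $R\subseteq N$ with $|R|=m$, define
$$f_0(S)=\min\{|S|,r\},\qquad f_R(S)=\min\{|S|,\ r,\ |S\setminus R|+b\}.$$
The function $f_R$ is the rank function of the laminar matroid $\{S:|S|\le r,\ |S\cap R|\le b\}$. Let $S^\circ$ consist of the $\min\{|S|,r\}$ smallest elements of $S$.

**Lemma 7.** *(i) Against $f_0$, every feasible attack has value at least $(s-2\eta)n$. (ii) Against $f_R$, the attack on $N\setminus R$ has value at most $(s/\alpha+3\eta)n$. (iii) If $|S^\circ\cap R|\le b$, then $f_R(S)=f_0(S)$.*

*Proof.* By (8), the available set $Z$ has $\mathbb E|Z|\ge m+\delta(n-m)\ge sn$. The standard deviation of $|Z|$ is at most $\sqrt n/2$. Thus $\mathbb Ef_0(Z)\ge r-\sqrt n/2$, which gives (i). The value in (ii) is at most $b+\delta(n-m)$, and (8) gives the stated bound. For (iii), observe that $|S\setminus R|+b\ge|S^\circ|=f_0(S)$. $\square$

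**Lemma 8.** *For every $\ell\ge1$, there are $n=\mathrm{poly}(\ell)$ and $m$ as above, and efficiently computable sets $R_u\subseteq N$ of size $m$ for $u\in\{0,1\}^\ell$, with the following property. Given $S$ with $|S|\le r$, one can list all $u$ with $|S\cap R_u|>b$ in deterministic polynomial time.*

*Proof.* Let $Q$ be the least prime with $Q\ge16\ell/\eta^4$, and let $N=\mathbb F_Q^3$. Fix $I\subseteq\mathbb F_Q$ of size $\lceil\mu Q\rceil$, and put $\mu'=|I|/Q$. Read $u$ as the coefficient vector of a polynomial of degree less than $\ell$. Define
$$R_u=\{(a,c,d):\ c\,u(a)+d\in I\}.$$
This set has size $m=\mu'n$.

For $z\in\mathbb F_Q$, let $\chi_z(c,d)=\mathbf 1[cz+d\in I]-\mu'$. Under the uniform distribution on $(c,d)$, the variables $cz+d$ are uniform and pairwise independent. The functions $\chi_z$ are therefore orthogonal, with norm at most $1/2$. Put
$$\sigma(a,z)=Q^{-2}\sum_{(c,d):(a,c,d)\in S}\chi_z(c,d).$$
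Bessel's inequality gives $\sum_z\sigma(a,z)^2\le1/4$ for every $a$. Hence the set $L=\{(a,z):\sigma(a,z)>\eta/2\}$ has at most $Q/\eta^2$ points.

If $|S\cap R_u|>b$, then $|S\cap R_u|>\mu'|S|+\eta n$. This says that the average of $\sigma(a,u(a))$ over $a$ exceeds $\eta$. Since $\sigma\le1$, the graph of $u$ contains more than $\eta Q/2\ge2\sqrt{\ell|L|}$ points of $L$. The Guruswami–Sudan algorithm [27] lists all polynomials of degree less than $\ell$ through more than $\sqrt{\ell|L|}$ points of $L$, in deterministic time polynomial in $|L|$ and $Q$. It remains to test each listed polynomial. $\square$

**Proof of Theorem 5.** Choose $\eta$ so small that
$$(\alpha-\epsilon)(s/\alpha+3\eta)<s-6\eta .\tag{9}$$

(a) Since $D_1=n$, the set $Z$ is itself an optimal defender solution. Its prices can be computed with $n$ value queries, so it suffices to consider value queries. Let $m=\lceil\mu n\rceil$, and choose $R$ uniformly at random. For each fixed $S$, Hoeffding's inequality for sampling without replacement and Lemma 7(iii) give
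$$\Pr\big(f_R(S)\ne f_0(S)\big)\le\exp(-2\eta^2n).$$

Consider an algorithm with at most $C\le\exp(\eta^2n)$ queries, and fix its random choices. On $f_0$, it makes a fixed sequence of queries and returns a fixed attack $x$. Draw $Z\sim Z(x)$ independently of $R$. Except with probability $(C+1)\exp(-2\eta^2n)$, the functions $f_R$ and $f_0$ agree on all these queries and on $Z$.

By Lemma 7(i), the algorithm's expected value on $f_R$ is at least $(s-3\eta)n$ for large $n$. After averaging over its random choices, the same holds for some fixed $R$. Lemma 7(ii) and (9) show that its ratio exceeds $\alpha-\epsilon$.

(b) Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm distinguishes unsatisfiable formulas from uniquely satisfiable ones [28]. Given a formula $\psi$ with $\ell$ variables, build the following circuit. On input $S$, it lists all $u$ with $|S^\circ\cap R_u|>b$, using Lemma 8. It returns $f_{R_u}(S)$ if a listed $u$ satisfies $\psi$, and $f_0(S)$ otherwise.

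The circuit computes $f_0$ if $\psi$ is unsatisfiable. By Lemma 7(iii), it computes $f_{R_u}$ if $u$ is the unique satisfying assignment. In the first case, every attack has value at least $(s-2\eta)n$. In the second, (9) and Markov's inequality show that an algorithm with ratio $\alpha-\epsilon$ finds an attack of value at most $(s-4\eta)n$ with constant probability. Repeating the algorithm and estimating the values by sampling distinguishes the two cases.

(c) We reduce from the $\Sigma_2^p$-complete problem of deciding $\exists u\,\forall u'\,\psi(u,u')$. Let the defender's family be
$$\mathcal F=\big\{S:\ |S|\le r,\ \text{and every $u$ with $|S\cap R_u|>b$ has some $u'$ with $\psi(u,u')$ false}\big\}.$$
This family is downward closed. By Lemma 8, membership has a certificate of polynomial size, consisting of one $u'$ for each listed $u$. Encoding the verifying circuit gives a polynomial-size system of 0–1 linear constraints whose projection is $\mathcal F$.

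If the quantified formula is false, then $\mathcal F$ contains every set of size at most $r$, and the defender's value function is $f_0$. If it is true with witness $u$, then every $S\in\mathcal F$ has $|S\cap R_u|\le b$, and the value function is at most $f_{R_u}$. Lemma 7 and (9) give the required gap. $\square$

**Proof of Theorem 6.** *DRO.* Fix an integer $d\ge2$, and let $\zeta=1/(2d)$. It is NP-hard to distinguish $n$-vertex graphs with independence number at least $n^{1-\zeta}$ from those with independence number at most $n^\zeta$ [29]. In the second case, for large $n$, every set of at least $n^{1-\zeta}$ vertices contains a $d$-clique. This follows from the Ramsey bound $R(d,a+1)\le(a+1)^{d-1}$. We may therefore assume that the graph has a $d$-clique.

Take the vertices as sites, and let $A_1=n-\lceil n^{1-\zeta}\rceil$. Introduce one scenario for each $d$-clique $H$, with $f^H(S)=|S\cap H|/d$. Let $\mathfrak P$ be the whole simplex. In the first case, leaving only an independent set unattacked gives $\Phi_A\le\delta+1/d$. In the second, every attack leaves a $d$-clique untouched, so $\Phi_A=1$. The gap tends to $1/\delta$ as $d$ grows.

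*DRR.* A Label Cover instance consists of a biregular bipartite graph on $U\cup V$ and a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$. For every $\eta>0$, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than an $\eta^2/4$ fraction of the edges. This follows from the PCP theorem and parallel repetition [30].

Let both the sites and the scenarios be $U\times\Sigma$. Set $f^{(u,a)}(S)=\mathbf 1[(u,a)\in S]$ and $A_1=|U|$. Let $\mathfrak P$ consist of the vectors $p_{u,a}=\nu_u(a)/|U|$ that meet two conditions. Each $\nu_u$ is a probability distribution on $\Sigma$. For each $v$, the image of $\nu_u$ under $\pi_{uv}$ is the same distribution $\nu_v$ for all neighbors $u$.

These conditions are linear equations in $p$, and hence first-moment constraints. If they are infeasible, the instance is not satisfiable and we are done. Otherwise, an attack with support $X$ has
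$$\Phi_R(x)=1-(1-\delta)\max_{P\in\mathfrak P}P(X).$$
A satisfying labeling gives a distribution supported on $|U|$ sites, so $\mathrm{OPT}=\delta$.

Conversely, suppose that $P(X)\ge\eta$ and $|X|\le|U|$. The sites of $X$ with $\nu_u(a)<\eta/2$ have total probability at most $\eta/2$. Hence at least $\eta|U|/2$ vertices $u$ have a label $a$ with $\nu_u(a)\ge\eta/2$. Give them these labels, and label each $v$ at random according to $\nu_v$. Every edge at such a vertex $u$ is satisfied with probability at least $\eta/2$. Some labeling therefore satisfies at least an $\eta^2/4$ fraction of the edges.

Thus $\mathrm{OPT}>1-\eta$ in the second case, and the gap tends to $1/\delta$ as $\eta\to0$. $\square$

# 6 Conclusion

We showed that $k$-submodular interdiction with independently failing attacks has approximation threshold $(1+\delta^{-1/2})/2$ when the defender's problem can be solved. One family of valid inequalities attains this ratio for every XOS defender, and matroid rank functions already rule out any improvement. A robust attacker who randomizes has the same threshold. For a robust or risk-receptive attacker who commits to one attack, it is NP-hard to improve on the worst-case ratio of the empty attack.

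Two exact constants remain open. With value queries alone, we located the threshold within an additive constant for one data scenario, and within a factor of $3$ in general. When a fixed number $B\ge2$ of types can be blocked at a site, we determined only its order of growth, $\delta^{-1/2}$.
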